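# Dimension-Free Error Bounds for Uniformly Weighted Convex Clustering Dendrograms via Random Leaf Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex clustering dendrograms can now be computed at scale, but little is known about how much of such a dendrogram reflects the population rather than the sample. We give a finite-sample answer for uniform fusion weights, the Euclidean fusion norm, and i.i.d. observations. The distribution may be any Borel probability measure on a separable Hilbert space. With probability $1-\delta$, simultaneously along the whole path, every cluster of mass $\gamma$ in the sample or population dendrogram lies inside a cluster of the other once the regularization level is multiplied by

$$1+25\sqrt{\log(20/(\gamma\delta))/(n\gamma)},$$

provided this factor is at most $3/2$. No moment, density or separation condition is needed, and the dimension does not appear. The resulting bound on merge heights is minimax optimal up to a constant, including the logarithm, when $\gamma\le1/4$ and $\delta\le1/16$. We also show that no distribution-free guarantee of this kind holds for single, complete, average or Ward linkage, or for Gaussian kernel weights. The proof represents a multivariate dendrogram as an average over random orderings of its leaves.

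*Keywords:* Convex Clustering, Dendrograms, Minimax Rates, Confidence Sets, Subsampling

## 1 Introduction

A dendrogram is usually read as a statement about a population. A long branch in a tree of tumors is taken to indicate a subtype, which should reappear when new patients are sampled. To justify this reading, one must know what the tree estimates and how far sampling noise can move its branches.

Convex clustering (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011) is a natural setting for these questions, since its clusters solve a well-posed optimization problem. Weylandt, Nagorski and Allen (2020) made its dendrogram a practical object with their CARP algorithm, and argued that accuracy should be judged over the whole path at once. Their theory compares the computed path with the exact path for a fixed data set. We study the other source of error, the difference between the exact sample dendrogram and the population dendrogram. Earlier results on this question are univariate or coordinatewise, or they concern one partition under regularity or separation conditions.

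Our main contribution is an inequality that plays the role for this dendrogram that the Dvoretzky–Kiefer–Wolfowitz inequality plays for the empirical distribution function. For uniform weights and the Euclidean norm, a sufficiently large cluster containing $k$ of $n$ i.i.d. observations is placed on the $\log\lambda$ axis with error $O(\sqrt{\log(en/k)/k})$. This holds for all such clusters simultaneously, for every distribution and in every dimension. A matching lower bound holds already on the real line.

The inequality has two uses. First, it gives simultaneous confidence statements for merge heights and branches, computable from the sample tree. Second, it shows that the large clusters of a big data set can be approximated from a subsample whose size depends on neither the number of observations nor the number of features.

Section 2 defines the population dendrogram. Section 3 states the main results and reviews related work. Section 4 compares other clustering methods, Section 5 gives applications, and Section 6 discusses limitations. All proofs are in the Supplementary Materials.

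## 2 Convex Clustering and Population Dendrograms

### 2.1 Convex Clustering

Let $H$ be a real separable Hilbert space, such as $\mathbb R^p$. Write $B(c,r)$ for the closed ball and $\operatorname{sgn}(v)=v/\|v\|$, with $\operatorname{sgn}(0)=0$. Given $X_1,\dots,X_n\in H$ and $\lambda>0$, convex clustering with uniform weights solves

$$\min_{u_1,\dots,u_n}\ \frac12\sum_i\|u_i-X_i\|^2+\frac{\lambda}{n}\sum_{i<j}\|u_i-u_j\|.\tag{1}$$

For a Borel probability measure $Q$, the corresponding problem is to minimize

$$\frac12\int\|u(x)-x\|^2\,Q(dx)+\frac\lambda2\iint\big(\|u(x)-u(y)\|-\|x-y\|\big)\,Q(dx)Q(dy)\tag{2}$$

over $u$ with $u-\mathrm{id}\in L^2(Q;H)$. This is the functional of Dunlap and Mourrat (2024), with $\|x-y\|$ subtracted so that no moments are needed. It is finite, continuous and strongly convex, so it has a unique minimizer $u$. Taking $Q$ to be the empirical measure $P_n$ recovers (1).

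### 2.2 Dendrograms as Nested Families of Balls

For every $w$ with $Q(u=w)>0$, we call

$$B\Big(w+\lambda\int\operatorname{sgn}(w-u(y))\,Q(dy),\ \ \lambda\,Q(u=w)\Big)\tag{3}$$

a *cluster of $Q$ at level $\lambda$*. Its *mass* is its $Q$-probability.

A nonzero finite measure $\nu$, of total mass $|\nu|$, is *$\lambda$-cohesive with center $c$* if there is a measurable $z$ with $z(x,y)=-z(y,x)$ and $\|z\|\le\lambda$ such that

$$x-c=\int z(x,y)\,\nu(dy)\qquad\text{for }\nu\text{-almost every }x.$$

In that case $c$ is the mean of $\nu/|\nu|$, and $\nu$ is concentrated on $B(c,\lambda|\nu|)$.

**Proposition 1.** *For every $Q$ and $\lambda>0$:*

*(a) The clusters at level $\lambda$ are disjoint. Up to null sets, they are the level sets of $u$ with positive mass. Each cluster $B$ has radius $\lambda Q(B)$, and $Q|_B$ is $\lambda$-cohesive with the same center as $B$.*

*(b) If $\nu\le Q$ is $\lambda$-cohesive with center $c$, then $B(c,\lambda|\nu|)$ lies in a cluster at level $\lambda$.*

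*(c) Every cluster at level $\lambda$ lies in a cluster at each higher level.*

For finite or compactly supported measures on $\mathbb R^p$, this is essentially due to Chiquet et al. (2017), Nguyen and Mamitsuka (2021), and Dunlap and Mourrat (2024).

We call this nested family the *dendrogram of $Q$*. The *merge height* of two points $a\ne b$ in $H$ is

$$h_Q(a,b)=\inf\{\lambda:\ a\text{ and }b\text{ lie in one cluster of }Q\text{ at level }\lambda\}.$$

For two observations, $h_{P_n}$ is the usual fusion level in (1). The heights also have a geometric interpretation:

$$h_Q(a,b)/2\ \le\ \inf_{\text{balls }B\,\ni\, a,b}\ \frac{\operatorname{radius}(B)}{Q(B)}\ \le\ h_Q(a,b).\tag{4}$$

## 3 Global Accuracy of the Sample Dendrogram

Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and fix $\delta\in(0,1)$. For $\gamma\in(0,1]$, define

$$\varepsilon_n(\gamma)=25\sqrt{\frac{\log(20/(\gamma\delta))}{n\gamma}}.$$

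**Theorem 1.** *Let $P$ be any Borel probability measure on $H$. With probability at least $1-\delta$, the following hold simultaneously for all $\lambda>0$ and all $\gamma$ with $\varepsilon_n(\gamma)\le1/2$:*

*(i) Every cluster of $P$ at level $\lambda$ with mass $\gamma$ lies in a cluster of $P_n$ at level $(1+\varepsilon_n(\gamma))\lambda$.*

*(ii) Every cluster of $P_n$ at level $\lambda$ with mass $\gamma$ lies in a cluster of $P$ at level $(1+\varepsilon_n(\gamma))\lambda$.*

Part (i) says that no large population cluster forms much too late in the sample. Part (ii) says that no large sample cluster forms much too early. Both are inclusions of balls in $H$, so they also cover unobserved points. Comparing radii shows that the containing cluster has mass at least $\gamma/(1+\varepsilon_n(\gamma))$.

The proof, in Section B, has three steps.

1. For finitely supported $P$, we construct one antisymmetric kernel that certifies the entire population tree. It shows both that each fusion occurs and that it occurs no earlier. This avoids a union bound over $\lambda$.
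2. We write this kernel as a Gaussian average over orderings of the leaves. Its sampling error then becomes an average of errors in *interval counts* for univariate samples. This removes the dimension.
3. When a small sample cluster straddles branches of a much larger population cluster, every ordering contributes with the same sign. Relative errors in the counts therefore suffice, which gives the sharp dependence on $\gamma$.

The theorem yields the following bound on heights.

**Corollary 1.** *On the event of Theorem 1, let $\varepsilon_n(\gamma)<1/2$. Every pair $a\neq b$ with $\|a-b\|\ge2\gamma\min\{h_P(a,b),h_{P_n}(a,b)\}$ satisfies*

$$\big|\log h_{P_n}(a,b)-\log h_P(a,b)\big|\le\varepsilon_n(\gamma).$$

The condition on the pair says that $a$ and $b$ are too far apart to be joined by a cluster of mass below $\gamma$. No estimator does better by more than a constant factor.

**Theorem 2.** *Let $\gamma\le1/4$, $\delta\le1/16$ and $9n\gamma\ge\log(1/(32\gamma\delta))$. For every estimator $\tilde h$ there is a finitely supported $P$ on $\mathbb R$ with the following property. With probability greater than $\delta$, some pair with $\|a-b\|\ge2\gamma h_P(a,b)$ satisfies*

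$$\big|\log\tilde h(a,b)-\log h_P(a,b)\big|>\frac19\sqrt{\frac{\log(1/(32\gamma\delta))}{n\gamma}}.$$

In this range the logarithms in the two bounds agree up to an absolute constant. Estimating these heights in infinite dimension is therefore no harder, up to constants, than estimating them on the line.

### 3.1 Related Work

Two papers are closest to ours. Radchenko and Mukherjee (2017) define a population tree for univariate data, and hence for the separable $\ell_1$ penalty. They prove consistency and rates under moment and regularity conditions. Their conclusions include the locations of splits and are not implied by ours. The top-down construction in Section B.1 is a multivariate counterpart of their splitting procedure.

Dunlap and Mourrat (2024) study the Euclidean penalty, and we take the term "cohesive" from them. They consider densities bounded above and below on finitely many bounded Lipschitz domains. For these, they prove that the endpoints of the interval of $\lambda$ selecting a given partition converge in probability. Their argument uses the $\infty$-Wasserstein distance, which is at least of order $n^{-1/p}$ for such densities.

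Other work concerns centroid estimation (Tan and Witten, 2015; Rosen and Xu, 2026) or recovery of separated groups and trees (Panahi et al., 2017; Chi and Steinerberger, 2019; Jiang et al., 2020).

Density-based trees have rates, confidence sets and stability theorems (Chaudhuri and Dasgupta, 2010; Kim et al., 2016; Rolle and Scoccola, 2024), but rates for the density cluster tree deteriorate with dimension. Our two notions of accuracy adapt the interleaving of Morozov et al. (2013) and the merge distortion of Eldridge et al. (2015).

Several of our tools are known:

- The residual correction in Lemma 2 appears in Jiang and Vavasis (2020).
- Writing a Euclidean distance as an average of projections is classical; see Baringhaus and Franz (2004).
- The change of measure in Section B.4 is standard in PAC-Bayesian analysis (Catoni, 2007).
- The $\log(1/\gamma)$ calibration is familiar from multiscale testing (Dümbgen and Walther, 2008).

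## 4 Comparisons with Other Dendrograms

The most widely used dendrograms admit no analogue of Theorem 1, whatever population target is assigned to them.

**Proposition 2.** *Consider single, complete, average or Ward linkage, or problem (1) with weights $\exp(-\phi\|X_i-X_j\|^2)$ for a fixed $\phi>0$. For every sufficiently large $n$, there are $t>0$ and a distribution on $\mathbb R$ with atoms $a,b$ of mass at least $1/4$ such that:*

- *the sample merge height of $a$ and $b$ is at most $t$ with probability at least $1/3$;*
- *it is at least $1.4t$ with probability at least $1/3$.*

The distribution may depend on $n$, so this does not contradict consistency results under regularity conditions. It does show that the uniform weights in Theorem 1 cannot simply be replaced by Gaussian ones.

## 5 Significant Branches, Subsampling and Contamination

Theorem 1 justifies trusting long branches and says how long they must be.

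**Corollary 2.** *Let $\varepsilon=\varepsilon_n(2\gamma/3)\le1/2$, and work on the event of Theorem 1. Suppose $K$ clusters of either dendrogram at level $\lambda$ each have mass at least $\gamma$, and are still in distinct clusters at level $(1+\varepsilon)^2\lambda$. Then they lie in $K$ distinct clusters of the other dendrogram at level $(1+\varepsilon)\lambda$.*

The hypotheses of both corollaries can be verified from the sample tree alone. Because the event is simultaneous, the branches and levels may be chosen after looking at the tree.

For computation, take $P$ to be the empirical measure of a large data set and fix $\varepsilon\le1/2$. Draw

$$n\ \ge\ 625\,\gamma^{-1}\varepsilon^{-2}\log(20/(\gamma\delta))$$

rows with replacement. With probability at least $1-\delta$, both inclusions of Theorem 1 hold with factor $1+\varepsilon$ for all clusters of mass at least $\gamma$. The remaining rows can be placed by testing membership in at most $1/\gamma$ balls per level.

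Finally, the dendrogram tolerates both measurement error and gross errors. The next result is a variant of the perturbation estimates of Dunlap and Mourrat (2024).

**Proposition 3.** *Suppose $X\sim Q$ and $X'\sim Q'$ are coupled so that $\Pr(\|X-X'\|>\tau)\le\eta$. Then every cluster of $Q$ at level $\lambda$ with mass $\gamma>\eta$ lies in a cluster of $Q'$ at level*

$$\lambda+\frac{2(\tau+\lambda\eta)}{\gamma-\eta}.$$

In particular, replacing a fraction $\eta$ of the observations arbitrarily costs a factor of at most $(\gamma+\eta)/(\gamma-\eta)$.

## 6 Discussion

With uniform weights and the Euclidean norm, the large clusters of the convex clustering dendrogram are reproducible at the parametric rate, for every distribution and in every dimension.

Three limitations remain. First, the constants are conservative. The condition $\varepsilon_n(\gamma)\le1/2$ requires a cluster of at least $2500\log(20/(\gamma\delta))$ observations, so the explicit bound is useful only for large samples.

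Second, reproducibility does not imply resolution. The population tree itself can fail to separate nearby groups (Dunlap and Mourrat, 2024). Kernel weights improve resolution, and Proposition 2 shows that a corresponding theory for them will need assumptions on $P$.

Third, our results concern the exact solution path. The error of a numerical method such as CARP must be accounted for separately.

---

# Supplementary Materials

## A Proofs of Propositions 1 and 3

For a nonzero finite measure $\nu$ and $\nu$-essentially bounded maps $F,v$ into $H$, let $\bar v=|\nu|^{-1}\int v\,d\nu$ and define

$$[F,v]_\nu=\int\langle F,v-\bar v\rangle\,d\nu=\frac1{2|\nu|}\iint\langle F(x)-F(y),v(x)-v(y)\rangle\,\nu(dx)\nu(dy),$$

$$J_\nu(v)=\frac12\iint\|v(x)-v(y)\|\,\nu(dx)\nu(dy).$$

Write $\partial(v)$ for the subdifferential of the norm. It equals $\{\operatorname{sgn}v\}$ if $v\ne0$ and $B(0,1)$ if $v=0$.

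**Lemma 1.** *(a) If $\nu$ is $\lambda$-cohesive, then $[\mathrm{id},v]_\nu\le\lambda J_\nu(v)$.*

*(b) Let $\nu\le\mu$ be finite measures. Let $z$ be antisymmetric with $z(x,y)\in\lambda\partial(v(x)-v(y))$, and set $F(x)=\int z(x,y)\,\mu(dy)$. Then $[F,v]_\nu\ge\lambda J_\nu(v)$.*

*Proof.* For any bounded antisymmetric $z$,

$$\Big[\int z(\cdot,y)\,\nu(dy),\,v\Big]_\nu=\frac12\iint\langle z(x,y),v(x)-v(y)\rangle\,\nu(dx)\nu(dy).$$

This proves (a). In (b), the right side equals $\lambda J_\nu(v)$. The contribution of $\mu-\nu$ is nonnegative, since monotonicity of $\partial$ gives $\langle z(x,y)-z(x',y),v(x)-v(x')\rangle\ge0$ for each $y$. ∎

**Proof of Proposition 1.** The optimality condition for (2) gives a measurable antisymmetric $z$ with $z(x,y)\in\lambda\partial(u(x)-u(y))$ and

$$x=u(x)+\int z(x,y)\,Q(dy)\qquad Q\text{-a.e.}\tag{5}$$

(a) For any $w\in H$, let $M(w)$ be the ball (3), allowing radius zero. It consists of the points $w+\int\zeta\,dQ$ with $\zeta(y)\in\lambda\partial(w-u(y))$. If a point has such a representation for both $w$ and $w'$, then

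$$0=\|w-w'\|^2+\int\langle\zeta-\zeta',w-w'\rangle\,dQ\ \ge\ \|w-w'\|^2.$$

So the balls $M(w)$ are disjoint. By (5), $x\in M(u(x))$ almost everywhere, and hence $M(w)=\{u=w\}$ up to a null set. For a cluster $B$ with center $c_B$, equation (5) becomes

$$x-c_B=\int_Bz(x,y)\,Q(dy)\qquad\text{for a.e. }x\in B,\tag{6}$$

which is cohesion.

(b) The measure $\nu$ has bounded support and $\|u(x)-x\|\le\lambda$, so $u$ is $\nu$-essentially bounded. Applying $[\,\cdot\,,u]_\nu$ to (5) and using Lemma 1 gives

$$\lambda J_\nu(u)\ge[u,u]_\nu+\lambda J_\nu(u).$$

Thus $u$ is $\nu$-a.e. constant, and $\nu\le Q|_B$ for some cluster $B$. Average (6) over $\nu$. Since $\iint z\,d\nu\,d\nu=0$, we get $\|c-c_B\|\le\lambda(Q(B)-|\nu|)$, which is the required inclusion.

(c) Apply (b) at the higher level with $\nu=Q|_B$. ∎

**Lemma 2.** *Let $\nu\le Q$ have mass $m>0$. Suppose $z$ is antisymmetric, $\|z\|\le\lambda$, and*

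$$r(x)=x-c-\int z(x,y)\,\nu(dy)$$

*satisfies $\|r\|\le\rho$ $\nu$-almost everywhere. Then $B(c,\lambda m+\rho)$ lies in a cluster of $Q$ at level $\lambda+2\rho/m$.*

*Proof.* The kernel $z(x,y)+(r(x)-r(y))/m$ shows that $\nu$ is $(\lambda+2\rho/m)$-cohesive with center $c+\bar r$. Now use Proposition 1(b) and $\|\bar r\|\le\rho$. ∎

Lemma 2 with $z=0$, $\lambda=0$ and $\nu=Q|_B$ gives the first inequality in (4). The second follows from Proposition 1(a).

**Proof of Proposition 3.** Let $B=B(c,\lambda\gamma)$ be the cluster, with kernel $z$ as in (6). Let $E=\{X\in B,\ \|X-X'\|\le\tau\}$ and $m=\Pr(E)$, so that $\gamma-\eta\le m\le\gamma$.

Let $\nu\le Q|_B$ and $\nu'\le Q'$ be the unnormalized laws of $X$ and $X'$ on $E$. By (6),

$$\Big\|x-c-\int z(x,y)\,\nu(dy)\Big\|\le\lambda\eta\qquad\nu\text{-a.e.}$$

Let $\kappa(x',\cdot)$ be the law of $X$ given $E$ and $X'=x'$, and set

$$z'(x',y')=\iint z(x,y)\,\kappa(x',dx)\,\kappa(y',dy).$$

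Then $\nu'$, $z'$ and $c$ satisfy the hypothesis of Lemma 2 with $\rho=\tau+\lambda\eta$. Since $\lambda m+\rho\ge\lambda\gamma$, the result follows. ∎

## B Proof of Theorem 1

Until Section B.5, assume that $P$ has finitely many atoms $x_1,\dots,x_s$, with masses $p_i>0$. They lie in a nonzero finite-dimensional subspace $V$. We identify atoms with their indices, write $q_i=P_n(\{x_i\})$, and let $c_C$ be the $P$-mean of a set $C$ of atoms.

### B.1 One Kernel for the Whole Tree

**Lemma 3.** *There is a tree of subsets of $\{1,\dots,s\}$, with the full set as root and the singletons as leaves, that has the following properties.*

*(a) Each node $C$ has a level $\ell(C)$, which is zero at the leaves and nondecreasing toward the root. The children of an internal node $C$ are the level sets of a nonconstant map $v^C:C\to V$.*

*(b) For $i\ne j$ with smallest common node $C$, put $e_{ij}=\operatorname{sgn}(v^C_i-v^C_j)$ and $z_{ij}=\ell(C)e_{ij}$. Put $z_{ii}=0$. Then*

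$$x_i-c_C=\sum_{j\in C}p_jz_{ij}\qquad\text{for every node }C\text{ and every }i\in C.\tag{7}$$

*(c) The atoms in any cluster of $P$ at level $\lambda$ form a node $C$ with $\ell(C)\le\lambda$.*

*Proof.* We build the tree from the root down. Let $C$ contain at least two atoms. Consider arrays $(r_i)_{i\in C}$ in $V$ with $\sum p_ir_i=0$, under the inner product $\sum p_i\langle r_i,v_i\rangle$. In this space, the set

$$\mathcal K=\Big\{\Big(\sum_{j\in C}p_j\zeta_{ij}\Big)_{i\in C}:\ \zeta_{ij}=-\zeta_{ji}\in V,\ \|\zeta_{ij}\|\le1\Big\}$$

is compact and convex, with support function $J_{P|_C}$. It contains a neighborhood of zero, as the choice $\zeta_{ij}=(r_i-r_j)/P(C)$ shows.

Let $\ell(C)>0$ be the least $\ell$ with $(x_i-c_C)_i\in\ell\mathcal K$, and let $\zeta$ be a corresponding kernel. A supporting hyperplane gives a nonconstant $v=v^C$ with

$$\sum_{i,j\in C}p_ip_j\langle\zeta_{ij},v_i-v_j\rangle=\sum_{i,j\in C}p_ip_j\|v_i-v_j\|.$$

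Hence $\zeta_{ij}=\operatorname{sgn}(v_i-v_j)$ whenever $v_i\ne v_j$.

Take the level sets of $v$ as the children of $C$. For a child $D$ and $i\in D$,

$$x_i-c_C=\ell(C)\sum_{j\in D}p_j\zeta_{ij}+\sum_{j\in C\setminus D}p_jz_{ij}.$$

The first term has mean zero on $D$, and the second is constant on $D$. The second therefore equals $c_D-c_C$, and the first shows that $\ell(D)\le\ell(C)$. Recursing proves (a). Summing the identities for $c_D-c_C$ along the path to the leaf $\{i\}$ proves (b).

Because the levels are monotone, every internal node $C$ satisfies

$$z_{ij}\in\ell(C)\,\partial(v^C_i-v^C_j)\qquad(i,j\in C).\tag{8}$$

For (c), let $A$ be the set of atoms in the cluster, and let $C$ be the smallest node containing $A$. The claim is clear if $C$ is a leaf. Otherwise $v^C$ is nonconstant on $A$. Apply both parts of Lemma 1 with $\nu=P|_A$ and $\mu=P|_C$, using (7) and (8). This gives $\ell(C)\le\lambda$. So $P|_C$ is $\lambda$-cohesive, and $C=A$ by Proposition 1. ∎

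### B.2 Random Leaf Orderings

Let $g$ be a standard Gaussian vector in $V$, independent of the sample. Sort the children of each node $C$ by the value of $\langle g,v^C\rangle$. Almost surely, this defines a total order $\prec_g$ on the atoms in which every node is an interval. Moreover, $j\prec_g i$ exactly when $\langle g,e_{ij}\rangle>0$. By rotation invariance,

$$e_{ij}=\sqrt{\pi/2}\ \mathbb E_g\big[g\operatorname{sign}\langle g,e_{ij}\rangle\big].$$

For a unit vector $\theta\in V$, the function $\omega_\theta=\sqrt{\pi/2}\,|\langle g,\theta\rangle|$ is a probability density with respect to the law of $g$. Write $\mathbb E^\theta W=\mathbb E_g[\omega_\theta W]$.

Fix an internal node $C$ and write $\ell=\ell(C)$. For $i\in C$ and $0\le t<\ell$, the set $D_t(i)=\{j:\|z_{ij}\|\le t\}$ is a node. It lies within the child of $C$ that contains $i$. Let $I_t^-(i)$ and $I_t^+(i)$ be the parts of $C$ before and after $D_t(i)$ in the order $\prec_g$. These are disjoint intervals.

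For $j\in C$ we have $\|z_{ij}\|=\int_0^\ell\mathbf 1\{j\notin D_t(i)\}\,dt$. Hence, for every signed measure $\mu$ on the atoms,

$$\sum_{j\in C}\mu_jz_{ij}=\sqrt{\pi/2}\ \mathbb E_g\Big[g\int_0^\ell\big(\mu(I_t^-(i))-\mu(I_t^+(i))\big)\,dt\Big].\tag{9}$$

Now let $i$ and $k$ lie in different children of $C$, and take $\theta=e_{ik}$. Subtract (9) for $k$ from (9) for $i$. If $\langle g,\theta\rangle>0$, then $D_t(k)$ precedes $D_t(i)$, and the difference of the integrands is

$$\mu\big(I_t^-(i)\setminus I_t^-(k)\big)+\mu\big(I_t^+(k)\setminus I_t^+(i)\big).$$

Both sets are intervals. If $\langle g,\theta\rangle<0$, the same holds with $i$ and $k$ exchanged and the sign reversed. So there are intervals $I_t,I_t'$, depending on $g$ but not on $\mu$, such that

$$\sum_{j\in C}\mu_j\langle z_{ij}-z_{kj},\theta\rangle=\mathbb E^\theta\int_0^\ell\big(\mu(I_t)+\mu(I_t')\big)\,dt.\tag{10}$$

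### B.3 From Interval Counts to Dendrograms

For $\epsilon>0$, define

$$R_g(\epsilon)=\max_I\big(|P_n(I)-P(I)|-\epsilon P(I)\big),$$

where $I$ ranges over the intervals of $\prec_g$, including the empty one.

**Lemma 4.** *Suppose $\epsilon\le1/20$ and $\mathbb E^\theta R_g(\epsilon)\le\epsilon\gamma$ for all unit $\theta\in V$. Then each cluster of $P$ or $P_n$ at level $\lambda$ with mass $\gamma$ lies in a cluster of the other measure at level $(1+10\epsilon)\lambda$.*

*Proof.* Every node $C$ is an interval in every order, so

$$|P_n(C)-P(C)|\le\epsilon(P(C)+\gamma).\tag{11}$$

For $i\in C$, use (7) to write

$$x_i=c_C+F_i+r_i,\qquad F_i=\sum_{j\in C}q_jz_{ij},\qquad r_i=\sum_{j\in C}(p_j-q_j)z_{ij}.$$

Apply (9) with $\mu=P-P_n$ and take the inner product with an arbitrary unit vector. The two intervals are disjoint subsets of $C$, so

$$\|r_i\|\le\ell(C)\,\epsilon\,(P(C)+2\gamma).\tag{12}$$

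This also holds for leaves, where both sides vanish.

*Population to sample.* By Lemma 3(c), the cluster is $B(c_C,\lambda\gamma)$ for a node $C$ with $\ell(C)\le\lambda$ and $P(C)=\gamma$. By (11), $m=P_n(C)\ge(1-2\epsilon)\gamma$. By (12), Lemma 2 applies to $P_n|_C$ with $\rho=3\epsilon\gamma\lambda$. Since $\lambda m+\rho\ge\lambda\gamma$, the cluster lies in a cluster of $P_n$ at level

$$\lambda\Big(1+\frac{6\epsilon}{1-2\epsilon}\Big)\le(1+10\epsilon)\lambda.$$

*Sample to population.* Let $B(c,\lambda\gamma)$ be a cluster of $P_n$. Let $A$ be the set of sampled atoms in it, let $\nu=P_n|_A$, and let $C$ be the smallest node containing $A$. We first show that

$$\ell(C)\le\lambda_1:=\lambda\,\frac{1+\epsilon}{1-2\epsilon}.\tag{13}$$

This is clear if $C$ is a leaf. Otherwise put $v=v^C$ and $\ell=\ell(C)$. Then $J_\nu(v)>0$ by minimality of $C$.

Every interval satisfies $P_n(I)\le(1+\epsilon)P(I)+R_g(\epsilon)$. Comparing (10) for $\mu=P_n$ and for $\mu=P$, and multiplying by $\|v_i-v_k\|$, gives

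$$\langle F_i-F_k,v_i-v_k\rangle\le(1+\epsilon)\langle x_i-x_k,v_i-v_k\rangle+2\epsilon\gamma\ell\,\|v_i-v_k\|.$$

This is trivially true when $i$ and $k$ lie in the same child, so it holds for all $i,k\in C$. Integrate against $\nu\otimes\nu$ and divide by $2\gamma$:

$$[F,v]_\nu\le(1+\epsilon)[\mathrm{id},v]_\nu+2\epsilon\ell J_\nu(v).$$

By (8) and Lemma 1(b), the left side is at least $\ell J_\nu(v)$. By Lemma 1(a), $[\mathrm{id},v]_\nu\le\lambda J_\nu(v)$. This proves (13).

Next, average $x_i=c_C+F_i+r_i$ over $\nu$. The terms of $F_i$ with $j\in A$ cancel by antisymmetry. By (12) and (13),

$$\|c-c_C\|\le\lambda_1\big(P_n(C)-\gamma\big)+\lambda_1\epsilon\big(P(C)+2\gamma\big).$$

Since $\gamma\le P_n(C)$, inequality (11) gives $P_n(C)\le P(C)(1+\epsilon)/(1-\epsilon)$. Therefore

$$\|c-c_C\|+\lambda\gamma\ \le\ \lambda_1\big[(1+2\epsilon)P_n(C)+\epsilon P(C)\big]\ \le\ \lambda P(C)\,\frac{(1+\epsilon)(1+4\epsilon+\epsilon^2)}{(1-2\epsilon)(1-\epsilon)}.$$

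The last fraction is convex in $\epsilon$, since its power series has nonnegative coefficients. It equals $1$ at $\epsilon=0$ and is below $3/2$ at $\epsilon=1/20$. It is therefore at most $1+10\epsilon$.

With $\lambda'=(1+10\epsilon)\lambda$, we have shown that $B(c,\lambda\gamma)\subseteq B(c_C,\lambda'P(C))$. Since $\lambda'\ge\lambda_1\ge\ell(C)$, the measure $P|_C$ is $\lambda'$-cohesive. Proposition 1(b) completes the proof. ∎

### B.4 Controlling the Interval Counts

**Lemma 5.** *Let $N$ be a positive integer with $\epsilon=\sqrt{N/n}\le1/20$. For each fixed order $\prec_g$, the expectation over the sample satisfies*

$$\mathbb E\exp\big(0.9\,n\epsilon R_g(\epsilon)\big)\le128N.$$

*Proof.* By the quantile transform, it suffices to treat $n$ uniform points in $[0,1]$, taking the supremum over all subintervals.

Put $\psi(a)=e^a-1-a$, so that $\psi(a)\le0.55a^2$ for $|a|\le0.2$. For a point configuration $\xi$ and $a=\pm1.8\epsilon$, define

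$$W_a(\xi)=\sup_{I\subseteq[0,1]}\exp\Big(\tfrac12\big[a(\xi(I)-n|I|)-\psi(a)n|I|\big]\Big).$$

Since $\psi(a)\le|a|\epsilon$, the exponential in the lemma is at most $W_{1.8\epsilon}+W_{-1.8\epsilon}$.

Each $W_a$ is monotone under adding points, and $n$ is a median of the Poisson$(n)$ law. So the expectation of $W_a$ is at most twice its expectation for a Poisson process $\Pi$ of rate $n$.

Let $Y_t=a\Pi[0,t]-(e^a-1)nt$. Then $e^{Y_t}$ is a positive martingale with mean one. Hence $\Pr(\sup_tY_t\ge y)\le e^{-y}$, and $\mathbb E\exp(\tfrac34\sup_tY_t)\le4$.

Put $\tau=1/(na^2)$. Doob's $L^2$ inequality for the submartingale $e^{-3Y_t/4}$ gives

$$\mathbb E\exp\Big(-\tfrac32\inf_{t\le\tau}Y_t\Big)\le4\exp\Big(n\tau\big[\psi(-\tfrac32a)+\tfrac32\psi(a)\big]\Big)\le4e^{2.0625}\le32.$$

By Hölder's inequality, the supremum defining $W_a$, restricted to intervals with left endpoint in $[0,\tau]$, has expectation at most $4^{2/3}32^{1/3}=8$. By stationarity, the same bound holds for any block of left endpoints of length $\tau$.

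At most $\lceil na^2\rceil\le4N$ blocks cover $[0,1]$. Including the two signs and the Poisson comparison, the total is at most $2\cdot2\cdot8\cdot4N=128N$. ∎

The tree and its orderings do not depend on the sample. Put $\epsilon_N=\sqrt{N/n}$. By Fubini's theorem, Markov's inequality and $\sum_N1/(2N^2)<1$, with probability at least $1-\delta$,

$$\mathbb E_g\exp\big(0.9\,n\epsilon_NR_g(\epsilon_N)\big)\le256N^3/\delta\qquad\text{for all }N\text{ with }\epsilon_N\le1/20.$$

For any bounded $W(g)$ and any unit $\theta$, Jensen's inequality gives

$$\mathbb E^\theta W=\mathbb E^\theta\log\frac{e^W}{\omega_\theta}+\mathbb E^\theta\log\omega_\theta\le\log\mathbb E_ge^W+\log\frac\pi2.$$

So on this event, for all such $N$ and all $\theta$ at once,

$$\mathbb E^\theta R_g(\epsilon_N)\le\epsilon_N\,\frac{\log(403N^3/\delta)}{0.9N}.\tag{14}$$

Given $\gamma$, put $L=\log(20/(\gamma\delta))\ge\log20$ and $N=\lceil5.5L/\gamma\rceil$. We claim that

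$$\log(403N^3/\delta)\le0.9N\gamma.$$

The right side minus the left is increasing for real $N\ge10/(3\gamma)$, so it suffices to check $N=5.5L/\gamma$. There the left side is at most $2.13+3\log L+3L$. This is at most $4.95L$ for $L\ge\log20$, proving the claim.

Also $N\le5.84L/\gamma$, so $10\epsilon_N\le0.97\,\varepsilon_n(\gamma)$. If $\varepsilon_n(\gamma)\le0.51$, then $\epsilon_N\le1/20$, and (14) verifies the hypothesis of Lemma 4. We have proved:

> **(∗)** For finitely supported $P$, Theorem 1 holds with factor $1+0.97\,\varepsilon_n(\gamma)$, for all $\gamma$ with $\varepsilon_n(\gamma)\le0.51$.

### B.5 General Distributions

Fix a dense sequence in $H$. Let $T_k(x)$ be the nearest of its first $k$ points to $x$, with ties broken by index. Then $T_k(x)\to x$ for every $x$.

Let $P^k$ and $P_n^k$ be the images of $P$ and $P_n$ under $T_k$. The second is the empirical measure of an i.i.d. sample from the first. So (∗) holds for this pair on an event $G_k$ of probability at least $1-\delta$. The event that infinitely many $G_k$ occur also has probability at least $1-\delta$. Fix an outcome in it.

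Let $(Q,\tilde Q)$ be $(P,P_n)$ in either order. Let $B$ be a cluster of $Q$ at level $\lambda$ with mass $\gamma$, where $\varepsilon=\varepsilon_n(\gamma)\le1/2$. Under either measure, $T_k(X)\to X$ in probability. Proposition 3 therefore applies between each measure and its image, in both directions, with $\tau,\eta\to0$.

Thus $B$ lies in a cluster of $Q^k$ at level $\lambda+o(1)$. By comparison of radii, that cluster has mass at least $\gamma-o(1)$.

The function $\varepsilon_n$ is continuous and decreasing. So for large $k$ at which $G_k$ occurs, (∗) places this cluster inside a cluster of $\tilde Q^k$ at level $(1+0.98\varepsilon)\lambda$. The latter has mass at least $2\gamma/3$.

By Proposition 3 again, it lies in a cluster of $\tilde Q$ at level $(1+0.98\varepsilon)\lambda+o(1)$. For large $k$ this level is below $(1+\varepsilon)\lambda$, and Proposition 1(c) completes the proof of Theorem 1. ∎

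## C Proofs of the Corollaries

**Corollary 1.** Let $h$ be the smaller of the two heights. For each $\lambda>h$, the corresponding tree has a cluster at level $\lambda$ containing $a$ and $b$. Its mass is at least $\|a-b\|/(2\lambda)\ge\gamma h/\lambda$. Apply Theorem 1 and let $\lambda\downarrow h$. The other height is at most $(1+\varepsilon_n(\gamma))h$. ∎

**Corollary 2.** Each of the $K$ clusters lies in a cluster of the other tree at level $(1+\varepsilon)\lambda$, of mass at least $2\gamma/3$. That cluster lies in turn in a cluster of the first tree at level $(1+\varepsilon)^2\lambda$. It therefore cannot contain two of the original $K$ clusters. ∎

## D Proof of Theorem 2

Let $K=\lfloor1/(4\gamma)\rfloor\ge1/(8\gamma)$ and

$$t=\frac13\sqrt{\frac{\log(1/(32\gamma\delta))}{n\gamma}}\in(0,1].$$

Place $K$ pairs $\{a_k,a_k+1\}$ and one further point on the line, with these $K+1$ groups more than $1/\gamma$ apart. Under $P^{(0)}$, each point of each pair has mass $\gamma$. The further point has the remaining mass, which is at least $1/2$. Under $P^{(k)}$, both masses in pair $k$ are multiplied by $1+t$, at the expense of the further point.

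At levels $\lambda\le1/(2\gamma)$, a cluster has diameter at most $1/\gamma$ and so meets only one group. A pair of total mass $m$ is $\lambda$-cohesive exactly when $\lambda\ge1/m$. Its merge height is therefore $1/m\le1/(2\gamma)$, so all $K$ pairs satisfy the condition in the theorem.

Let $E_k$ be the event that all $K$ estimated log-heights are within $t/3$ of their values under $P^{(k)}$. The events $E_0,\dots,E_K$ are disjoint, because $\log(1+t)>2t/3$.

Suppose the theorem fails. Then each $E_k$ has probability at least $1-\delta$ under $P^{(k)}$. Consequently, for some $k\ge1$, the event $E_k$ has probability at most $\delta/K$ under $P^{(0)}$. The data-processing inequality gives

$$n\,\mathrm{KL}(P^{(k)}\|P^{(0)})\ge\tfrac12\log(K/\delta)-\log2\ge\tfrac12\log\frac1{32\gamma\delta}=4.5\,n\gamma t^2.$$

However, $\mathrm{KL}\le\chi^2\le2\gamma t^2+8\gamma^2t^2\le4\gamma t^2$, a contradiction. ∎

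## E Proof of Proposition 2

A *rare* atom has mass $1/n$. It is absent from the sample with probability tending to $e^{-1}>1/3$, and present with probability tending to $1-e^{-1}$. In each example, the other atoms share the remaining mass equally. For the four linkages, take $a=0$ and $b=10$.

*Single linkage.* Use atoms at $0$ and $10$, and a rare atom at $5$. The height is $10$ without the rare atom and $5$ with it.

*Complete and average linkage.* Use atoms at $0$, $10$ and $20+1/n$, and a rare atom at $-3$. Without the rare atom, the height is $10$. With it, $-3$ first joins $0$, and this group has linkage distance at least $10+3/n$ from $10$. So $10$ joins $20+1/n$ next. The height is then $23+1/n$ for complete linkage and $15+o_P(1)$ for average linkage.

*Ward linkage.* Use atoms at $0$, $10$ and $20$. By symmetry, each adjacent pair merges first with probability tending to $1/2$. Accordingly, the merge joining $0$ and $10$ increases the sum of squares by $(50/3+o_P(1))n$ or by $(50+o_P(1))n$. The limiting ratio exceeds $1.4$, and so does its square root.

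*Gaussian weights.* Use atoms at $a=-d$ and $b=d$, and a rare atom at $0$. Without the rare atom, the height is $2de^{4\phi d^2}$. With it, route each residual $X_i-\bar X$, of size at most $2d$, along the edge to one observation at $0$. This satisfies the optimality conditions for complete fusion once $\lambda\ge2dne^{\phi d^2}$. Choosing $d$ with $e^{3\phi d^2}\ge2n$ completes the proof. ∎
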